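# A Short Stability Proof for Extremum Seeking Control via the RMSprop Optimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** RMSprop extremum seeking control (RMSpESC) minimizes an unknown cost from measurements while normalizing the speed of each parameter. McNamee and Nili Ahmadabadi showed that it is semiglobally practically uniformly asymptotically stable (sGPUAS). Their proof passes through two auxiliary systems, a max-form Lyapunov function, and a general transfer theorem. We give a short proof that works directly on the model-free system. Its Lyapunov function is the cost plus a single square root, and the dissipation inequality follows by completing a square. No comparison-function gains, converse Lyapunov theorem, or averaging theorem are needed.

## I. Introduction

Extremum seeking control (ESC) optimizes a cost without a model, by dithering the parameters and demodulating the measured output. The speed of gradient-based ESC depends on the unknown curvature of the cost. RMSprop [6] weakens this dependence by dividing each gradient component by a running estimate of its size. McNamee and Nili Ahmadabadi [8] turned RMSprop into an extremum seeker, the RMSpESC. Their main theorem states that it is sGPUAS with respect to the dither amplitude and the inverse dither rate.

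The proof in [8] introduces an average system and a model-based system. It composes input-to-state gains into a max-form Lyapunov function and bounds its Dini derivative case by case along both systems. It then returns to the model-free system through the proof of [7, Th. 1].

The first part of this route can be shortened. Stability of model-based RMSprop follows from a small-gain theorem [11], and a cascade argument that includes the gradient filter is sketched in [4]. One must then still invoke a transfer theorem [7], [9], which combines a converse Lyapunov theorem with averaging. An explicit Lyapunov function with a continuous, strictly positive dissipation rate makes these tools unnecessary.

The closest precedent for our function is that of Dimitrieski, Honecker, Scherer, and Ebenbauer [2]. For discrete-time RMSprop on smooth strongly convex costs, they add terms with square-root growth in the second-moment states to a rescaled cost. A related sum in [11, Prop. 2] rescales the cost using growth bounds on it and on its gradient. Neither function covers the gradient filter of RMSpESC. Testing a Lyapunov function at the ends of successive time windows is an idea we take from Aeyels and Peuteman [1]; see also [10]. The Taylor estimate in Step 2 below is standard and appears in [5].

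*Main Contribution*: We place both filter states under one square root, weighted so that the cross terms complete a square. The resulting Lyapunov function has the same formula for every admissible cost. It gives a self-contained proof of [8, Th. 1], and the scalar result [8, Th. 2] follows from the same argument. We also make explicit a scaling of the demodulation signal that [8] uses tacitly, and show that it cannot simply be omitted.

*Notation*: We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_1=\sum_i|v_i|$. The mean of an almost periodic signal $f$ is $\langle f\rangle$. The states called $\hat\theta,\hat v,\hat{\mathfrak g}$ in [8] are $\theta,v,z$ here.

## II. Problem Statement

The goal is to steer an estimate $\theta\in\mathbb R^n$ toward the minimizer of a cost $J:\mathbb R^n\to\mathbb R$ using only the measurement $J(\theta+ap(\omega t))$. Here $p$ is the dither, $a>0$ its amplitude, and $\omega>0$ its rate. The assumptions are those of [8].

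**Assumption 1.** The dither $p:\mathbb R\to\mathbb R^n$ is almost periodic, $\sup_\tau\|p(\tau)\|=1$, and the signals $1,p_1,\dots,p_n$ are linearly independent.

**Assumption 2.** $J$ is continuously differentiable.

**Assumption 3.** $J$ has a unique global minimizer $\theta^*$. We normalize $\theta^*=0$ and $J(0)=0$.

**Assumption 4.** $\nabla J$ vanishes only at $\theta^*$.

**Assumption 5.** $J(\theta)\to\infty$ as $\|\theta\|\to\infty$.

We use only the following textbook facts about almost periodic signals [3, Chs. 1 and 3]. They are bounded, and a continuous function of finitely many of them is again almost periodic. Each such signal $f$ has a mean, and

$$
\frac1P\int_\sigma^{\sigma+P}f(\tau)\,d\tau\to\langle f\rangle\quad\text{as }P\to\infty,\ \text{uniformly in }\sigma\in\mathbb R. \tag{1}
$$

## III. RMSprop Extremum Seeking Control

Fix any constants $k,\varepsilon,\omega_v,\omega_g>0$. The RMSpESC has state $x=(\theta,v,z)\in\mathbb R^{3n}$ and dynamics

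$$
\dot\theta_i=-\frac{k\,\hat g_i}{\sqrt{|v_i|+\varepsilon}},\qquad
\dot v_i=\omega_v(z_i^2-v_i),\qquad
\dot z_i=\omega_g(\hat g_i-z_i), \tag{2}
$$

where $\hat g=\hat g(\omega t,\theta,a)$. The gradient estimate and its mean are

$$
\hat g(\tau,\theta,a)=m(\tau,a)\,J(\theta+ap(\tau)),\qquad
\bar g(\theta,a)=\langle\hat g(\cdot,\theta,a)\rangle. \tag{3}
$$

**Assumption 6.** For each $a>0$, the demodulation signal $m(\cdot,a):\mathbb R\to\mathbb R^n$ is periodic or almost periodic, and

$$
\langle m\rangle=0,\qquad \langle mp^\top\rangle=a^{-1}I. \tag{4}
$$

As in [5], periodic signals are taken to be continuous; Remark 2 removes this restriction.

One convention of [8] has to be spelled out. Every gradient demodulation signal exhibited there, and every one constructed in [5], is $a^{-1}$ times a fixed bounded signal. Hence, for some $M$,

$$
\|m(\tau,a)\|\le M/a\quad\text{for all }\tau\text{ and all small }a. \tag{5}
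$$

The proof in [8] relies on this scaling when it cites [5, Th. 1] to obtain

$$
\bar g(\cdot,a)\to\nabla J\quad\text{uniformly on compact sets as }a\to0. \tag{6}
$$

If only (4) is required, then both (6) and the theorem can fail (Section V-B). We derive (6) from (5) and afterwards use only (6). The following statement therefore covers every case to which the proof in [8] applies. The stability notions are recalled in the Appendix.

**Theorem 1** ([8, Th. 1]). *Let Assumptions 1–6 hold, with $m$ scaled as in (5) or, more generally, satisfying (6). Then (2) is sGPUAS to $(\theta^*,0,0)$ with respect to $(a,\omega^{-1})$.*

For strictly convex scalar costs, the amplitude need not be small.

**Theorem 2** ([8, Th. 2]). *Let $J:\mathbb R\to\mathbb R$ be differentiable and strictly convex, and let Assumption 3 hold. Fix $a>0$, and take $p=\sin\tau$ and $m=(2/a)\sin\tau$. Then there is $\theta_*$ with $|\theta_*-\theta^*|<a$ such that (2) is sGPUAS to $(\theta_*,0,0)$ with respect to $\omega^{-1}$.*

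## IV. Semiglobal Practical Stability Proofs

The Lyapunov function is

$$
V(x)=J(\theta)+\frac{k}{\omega_v}\left(S-\sqrt\varepsilon\right),\qquad
S=\sqrt{\varepsilon+\|v\|_1+\frac{\omega_v}{\omega_g}\|z\|^2}. \tag{7}
$$

By Assumptions 2, 3, and 5, it is continuous, positive definite, and radially unbounded.

**Proof of Theorem 1.** Write $u=\nabla J(\theta)$, and let $e(\tau,\theta)=\hat g(\tau,\theta,a)-u$ be the gradient error.

*Step 1: $V$ decreases, up to a term linear in $e$.* Along a solution of (2), each $|v_i|$ is locally Lipschitz in time, and so is $V$. Wherever $|v_i|$ is differentiable, its derivative is at most $\omega_v(z_i^2-|v_i|)$. This is immediate if $v_i\ne0$, and at a zero of $v_i$ the derivative is zero. Thus, almost everywhere,

$$
\frac{2S\dot S}{\omega_v}\le\|z\|^2-\|v\|_1+2z^\top(\hat g-z)
=\|u\|^2-\|u-z\|^2-\|v\|_1+2z^\top e.
$$

Since $\sqrt{|v_i|+\varepsilon}\le S$, we also have

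$$
\frac{d}{dt}J(\theta)\le-\frac{k\|u\|^2}{S}-\sum_{i}\frac{k\,u_ie_i}{\sqrt{|v_i|+\varepsilon}}.
$$

Multiplying the first inequality by $k/(2S)$ and adding the second gives

$$
\dot V\le F(\omega t,x),\qquad F(\tau,x):=-W(x)+b(x)^\top e(\tau,\theta), \tag{8}
$$

where

$$
W=\frac{k}{2S}\left(\|u\|^2+\|u-z\|^2+\|v\|_1\right),\qquad
b_i=\frac{kz_i}{S}-\frac{ku_i}{\sqrt{|v_i|+\varepsilon}}.
$$

Both $W$ and $b$ are continuous and independent of $a$ and $\omega$. By Assumption 4, $W(x)>0$ for $x\ne0$.

*Step 2: $e$ is small on average.* By the mean value theorem,

$$
J(\theta+ap)=J(\theta)+ap^\top u+ar,\qquad
|r|\le\rho(\theta,a):=\max_{\|\xi\|\le a}\|\nabla J(\theta+\xi)-\nabla J(\theta)\|.
$$

Multiply by $m$ and take means. Then (4) and (5) give $\|\bar g-u\|\le M\rho(\theta,a)$. This proves (6), because $\nabla J$ is uniformly continuous on compact sets.

For fixed $a$, the map $\theta\mapsto\hat g(\tau,\theta,a)$ is Lipschitz on each ball, uniformly in $\tau$. Applying (1) at the points of a fine finite net shows that the window averages of $\hat g$ converge to $\bar g$ uniformly in $\sigma$ and over the ball. Together with (6), this has the following consequence. For every compact $K\subset\mathbb R^{3n}$ and every $\mu>0$, there is $a^*>0$ such that each $a\in(0,a^*)$ admits a window length $P>0$ with

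$$
\frac1P\int_\sigma^{\sigma+P}F(\tau,x)\,d\tau\le-W(x)+\mu
\qquad\text{for all }x\in K,\ \sigma\in\mathbb R. \tag{9}
$$

Here we used that $b$ is bounded on $K$.

*Step 3: $V$ decreases from one window to the next.* Given $R>0$ and $0<\delta\le R/3$, set

$$
K=\{V\le R\},\qquad \mu=\tfrac13\min\{W(x):\delta\le V(x)\le R\}>0.
$$

Fix $a<a^*$ and $P$ as in (9), and put $h=P/\omega$.

On the closed unit neighborhood $K'$ of $K$, the right side of (2) is bounded by a constant $L$ independent of $t$ and $\omega$. If $Lh<1$, a solution with $x(t)\in K$ therefore exists on $[t,t+h]$ and stays within $Lh$ of $x(t)$. The functions $V$ and $F(\tau,\cdot)$ are uniformly continuous on $K'$, uniformly in $\tau$. Hence there is $\omega^*$ such that, for all $\omega>\omega^*$, we have $Lh<1$, $\mu h\le\delta$, and

$$
V(x(s))\le V(x(t))+\delta,\qquad F(\omega s,x(s))\le F(\omega s,x(t))+\mu \tag{10}
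$$

whenever $x(t)\in K$ and $s\in[t,t+h]$.

If $\delta\le V(x(t))\le R$, integrate (8) and use (10) and (9) to get

$$
V(x(t+h))-V(x(t))\le h\left(-W(x(t))+2\mu\right)\le-\mu h.
$$

If $V(x(t))<\delta$, then $V(x(t+h))\le2\delta$ by (10). In both cases $x(t+h)\in K$, so the argument repeats. Every solution with $x(t_0)\in K$ thus exists for all $t\ge t_0$ and satisfies

$$
V(x(t_0+jh))\le\max\{V(x(t_0))-\mu jh,\ 2\delta\},\qquad j=0,1,2,\dots
$$

Using (10) between these times, and $\mu h\le\delta$, we obtain

$$
V(x(t))\le\max\{V(x(t_0))-\mu(t-t_0),\ 0\}+3\delta\qquad\text{for all }t\ge t_0. \tag{11}
$$

*Step 4: Estimate (11) gives sGPUAS.* For $c_1,c_2>0$, let $R=\max_{\|x\|\le c_1}V$ and $\ell=\min_{\|x\|\ge c_2}V$. Both are positive, and $V(x)<\ell$ implies $\|x\|<c_2$. Suppose that $\|x(t_0)\|\le c_1$.

With $\delta=R/3$, (11) gives $V(x(t))\le2R$ for all $t\ge t_0$. We can arrange $2R<\ell$ by taking $c_1$ small for a given $c_2$, or $c_2$ large for a given $c_1$. This proves practical stability and practical boundedness.

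For arbitrary $c_1$ and $c_2$, take $\delta=\min\{R,\ell\}/4$. Then (11) gives $\|x(t)\|<c_2$ for all $t\ge t_0+R/\mu$. The time $R/\mu$ does not depend on $t_0$, $a$, or $\omega$. This proves semiglobal practical uniform attractivity. ∎

**Remark 1** (Fixed amplitude). Let $J$ be continuously differentiable. Suppose that, for some fixed $a$, we have $\bar g(\cdot,a)=\nabla\Phi$, where $\Phi$ satisfies Assumptions 2–5 once the origin is moved to its minimizer $\theta_*$. Replace $J$ by $\Phi$ in $V$ and $u$, and leave $\hat g$ unchanged. Step 1 did not use the form of $\hat g$. Step 2 needed small $a$ only to make $\bar g-u$ small, and this difference is now zero. Steps 3 and 4 then show that (2) is sGPUAS to $(\theta_*,0,0)$ with respect to $\omega^{-1}$ alone.

**Remark 2** (Discontinuous demodulation). A periodic $m(\cdot,a)$ need only be bounded and measurable. Approximating it in $L^1$ over one period by continuous periodic signals shows that $\hat g(\cdot,\theta,a)$ still satisfies (1). The proof then applies unchanged to absolutely continuous solutions.

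**Proof of Theorem 2.** We first recover the monotonicity of $\bar g$ observed in [7]. The derivative $J'$ is continuous and strictly increasing, and $J'(0)=0$. Integration by parts gives

$$
\bar g(\theta,a)=\frac1{\pi a}\int_0^{2\pi}J(\theta+a\sin\tau)\sin\tau\,d\tau
=\frac1\pi\int_0^{2\pi}J'(\theta+a\sin\tau)\cos^2\tau\,d\tau.
$$

So $\bar g(\cdot,a)$ is continuous and strictly increasing, with $\bar g(-a,a)<0<\bar g(a,a)$. It has a unique zero $\theta_*\in(-a,a)$. The function $\Phi(\theta)=\int_{\theta_*}^{\theta}\bar g(s,a)\,ds$ is positive away from $\theta_*$, has no other critical point, and grows at least linearly at infinity. Remark 1 applies. ∎

## V. Examples

### A. Quadratic Example

Let $n=1$, $J=\theta^2$, and $k=\varepsilon=\omega_v=\omega_g=1$. With the sharpest growth bounds on $J$ and $J'$, the construction in [8] yields $\theta^2+\max\{1024\,\theta^4,\ 4z^4,\ v^2\}$. Its derivative is estimated separately for each active argument of the maximum. Here we have

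$$
V=\theta^2+\sqrt{1+|v|+z^2}-1,\qquad
W=\frac{4\theta^2+(2\theta-z)^2+|v|}{2\sqrt{1+|v|+z^2}},
$$

and the single inequality (8) covers the whole state space. For another cost, only the first term of $V$ changes.

### B. Badly Scaled Example

Keep $J=\theta^2$, and take

$$
p=\sin\tau,\qquad m=\frac2a\sin\tau+\frac8{a^2}\cos2\tau.
$$

Assumptions 1–6 hold, but (5) does not. Since

$$
J(\theta+a\sin\tau)=\theta^2+\frac{a^2}2+2a\theta\sin\tau-\frac{a^2}2\cos2\tau,
$$

we get $\bar g(\theta,a)=2(\theta-1)$ for every $a$. Apply Remark 1 with $\Phi=(\theta-1)^2$. For every $a$ and all large $\omega$, the solution starting at the origin eventually stays within $1/4$ of $(1,0,0)$. The origin is therefore not practically stable, so Theorem 1 needs a condition such as (5) or (6).

## VI. Conclusions

The practical stability of RMSpESC follows from one differential inequality for the model-free system, integrated over short windows. The square root in (7) dominates every denominator in the parameter update, which lets the decrease of the cost absorb the growth of both filters. The argument allows arbitrary positive gains, almost periodic dithers, initial filter states of either sign, and costs that are only continuously differentiable.

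## References

[1] D. Aeyels and J. Peuteman, "A new asymptotic stability criterion for nonlinear time-variant differential equations," *IEEE Trans. Automatic Control*, vol. 43, no. 7, pp. 968–971, 1998.

[2] N. Dimitrieski, M. C. Honecker, C. Scherer, and C. Ebenbauer, "Global stability and step size robustness of RMSProp," arXiv:2603.15823, 2026.

[3] A. M. Fink, *Almost Periodic Differential Equations*, Lecture Notes in Mathematics, vol. 377. Springer, 1974.

[4] V. Grushkovskaya and C. Ebenbauer, "Lie bracket approximations of RMSprop for extremum seeking control," arXiv:2609.06505, 2026.

[5] D. James-Kavanaugh, P. McNamee, Q. Wang, and Z. Nili Ahmadabadi, "Servos for local map exploration onboard nonholonomic vehicles for extremum seeking," *IEEE Trans. Control Systems Technology*, vol. 34, no. 5, pp. 2733–2748, 2026.

[6] C. Ma, L. Wu, and W. E, "A qualitative study of the dynamic behavior for adaptive gradient algorithms," in *Proc. 2nd Mathematical and Scientific Machine Learning Conf.*, PMLR, vol. 145, pp. 671–692, 2022.

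[7] P. McNamee, M. Krstić, and Z. Nili Ahmadabadi, "Stability of extremum seeking for maps that are strictly but not strongly convex," *Automatica*, vol. 182, art. 112536, 2025.

[8] P. McNamee and Z. Nili Ahmadabadi, "Adaptive extremum seeking control via the RMSprop optimizer," arXiv:2409.12290, 2024, revised version.

[9] P. McNamee, Z. Nili Ahmadabadi, and M. Krstić, "Extremum seeking (ES) is practically stable whenever model-based ES is stable," arXiv:2507.15713, 2025.

[10] A. R. Teel, J. Peuteman, and D. Aeyels, "Semi-global practical asymptotic stability and averaging," *Systems & Control Letters*, vol. 37, pp. 329–334, 1999.

[11] Q. Wang, P. McNamee, Z. Nili Ahmadabadi, and M. Krstić, "Lyapunov constructions for system interconnections arising from adaptation in some optimization methods," arXiv:2608.16851, 2026.

## Appendix: Practical Stability Definitions

Place the target point at the origin. Following [8], "for small parameters" means that there is $a^*>0$ such that, for each $a\in(0,a^*)$, there is $\omega^*$ for which the statement holds for all $\omega>\omega^*$ and all $t_0\in\mathbb R$. When $\omega^{-1}$ is the only small parameter, $a$ is fixed.

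**Definition 1.** The origin is *practically stable* if for every $c_2>0$ there is $c_1>0$ such that, for small parameters, $\|x(t_0)\|<c_1$ implies $\|x(t)\|<c_2$ for all $t\ge t_0$.

**Definition 2.** The system is *practically bounded* if for every $c_1>0$ there is $c_2>0$ such that, for small parameters, $\|x(t_0)\|\le c_1$ implies $\|x(t)\|\le c_2$ for all $t\ge t_0$. (In [8], $c_2$ is quantified before $c_1$. Step 4 proves both versions.)

**Definition 3.** The origin is *semiglobally practically uniformly attractive* if for all $c_1,c_2>0$ there is $T>0$ such that, for small parameters, $\|x(t_0)\|\le c_1$ implies $\|x(t)\|\le c_2$ for all $t\ge t_0+T$.

**Definition 4.** The origin is *sGPUAS* if the properties in Definitions 1–3 all hold.
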